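\documentclass[10pt]{article}

\usepackage{amssymb,amsmath}
\usepackage{latexsym}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\xent}{\operatorname{XE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sbar}{\bar{\mathbf s}}
\newcommand{\qbar}{\bar{\mathbf Q}}
\newcommand{\mbar}{\bar{\mathbf M}}
\newcommand{\thetavec}{\vec{\theta}}
\newcommand{\alphavec}{\vec{\alpha}}

\newtheorem{prop}{Proposition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{example}{Example}

\title{The Crossentropy of Generalized Mallows Models\\
by Row and Column Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Generalized Mallows Model (GMM) ranks $n$ items by drawing them one at a
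time from a central permutation, with a separate dispersion parameter for
each draw. Meil\u{a} showed that entropy, crossentropy and Kullback-Leibler
divergence in this family can be computed in polynomial time, by a dynamic
program that follows pairs of items through pairs of positions. This paper
gives a short proof that needs no such tracking. Each draw deletes one row
and one column of the inversion matrix; since deletion is linear and the
draws are independent, it can be applied directly to the expected matrix.
The resulting recursion can be run in $\bigO(n^3)$ operations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The model of Mallows \cite{mallows} and its generalizations by Fligner and
Verducci \cite{fv86,fv88} are standard distributions for ranking data. They
owe much of their convenience to a code that turns a random permutation into
independent counts. Their likelihood can be written in terms of inversion
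matrices, a fact exploited for estimation in \cite{mppb}.

Comparing two GMMs is harder than studying one, because a code that is
independent under the first is in general dependent under the second.
Meil\u{a} \cite{meila} proved that their crossentropy and Kullback-Leibler
(KL) divergence can nevertheless be computed in polynomial time. That paper
reduces the problem to certain averages $\qbar_r$ of the principal blocks of
an inversion matrix. It then assembles these from a table with five indices,
holding the probability that items $a,b$ occupy positions $i,j$ at stage $r$.
We know of no other proof.

We keep the matrices $\qbar_r$ of \cite{meila} and show that the table is
unnecessary: $\qbar_{r+1}$ is a weighted average of the matrices obtained
from $\qbar_r$ by deleting a row and the matching column. This proves the
theorem for all central permutations and all dispersion parameters, using only
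the definition of the model. The general device of evolving a matrix of
inversion probabilities by a linear recursion is not new. It was used for
products of random transpositions by Eriksson, Eriksson and Sj\"ostrand
\cite{ees} and by Sj\"ostrand \cite{sjostrand}. Dynamic programs that track
the positions of given items, as \cite{meila} does, also appear in
\cite{kenig,boehmer}.

Section~\ref{sec:bg} defines the model and records the one averaging identity
we need. Section~\ref{sec:xent} applies it to column sums, which gives the
crossentropy, and Section~\ref{sec:qbar} applies it to deletions, which
completes the proof of the main result, Proposition~\ref{prop:main}.
Section~\ref{sec:ex} contains examples, and Section~\ref{sec:disc} compares
the two proofs.

\section{Background}
\label{sec:bg}

\subsection{Permutations and Inversion Matrices}

A permutation $\pi\in\Sn$ is a list $[\pi_1,\ldots,\pi_n]$ of the items
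$\E=\{1,\ldots,n\}$, and $\id=[1,\ldots,n]$. We write $a\prec_\pi b$ if $a$
is listed strictly before $b$. The {\em inversion matrix} $Q(\pi)$ has entry
$Q(\pi)_{ab}=1$ if $a\prec_\pi b$, and $0$ otherwise.

For an $n\times n$ matrix $M$ and $A\subseteq\E$, let $M_{A,A}$ be the
principal block on $A$, with rows and columns kept in increasing order and
renumbered $1,\ldots,|A|$. We use two linear operations on a square
matrix $X$:
\[
c_t(X)=\text{the sum of column $t$ of $X$},\qquad
D_t(X)=\text{$X$ without row $t$ and column $t$}.
\]

\subsection{Generalized Mallows Models}

Let $\E_r=\{\pi_r,\ldots,\pi_n\}$ be the items still available at stage $r$.
Throughout, $k=n-r+1$ denotes their number. The {\em code} of $\pi$ relative
to $\sigma\in\Sn$ is
\begin{equation}\label{eq:code}
s_r(\pi|\sigma)\;=\;\#\{a\in\E_r:\ a\prec_\sigma\pi_r\},
\qquad r=1,\ldots,n-1.
\end{equation}
Thus $\pi_r$ has position $1+s_r$ when $\E_r$ is sorted by $\sigma$. Decoding
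stage by stage shows that $s_{1:r-1}$ determines $\pi_{1:r-1}$, and that the
code is a bijection from $\Sn$ onto $\prod_{r}\{0,\ldots,n-r\}$.

The GMM with central permutation $\sigma$ and dispersions
$\thetavec\in[0,1]^{n-1}$ is \cite{fv88}
\begin{equation}\label{eq:gmm}
P_{\sigma,\thetavec}(\pi)\;=\;\prod_{r=1}^{n-1}
\frac{\theta_r^{\,s_r(\pi|\sigma)}}{Z_k(\theta_r)},
\qquad Z_k(x)=1+x+\cdots+x^{k-1},
\end{equation}
with $0^0=1$. This is a product distribution on codes, so the
$s_r(\pi|\sigma)$ are independent under it.

We will compare a sampling distribution $P$ with a model $P'$. Renaming the
items, we may assume that $P=P_{\id,\alphavec}$ and
$P'=P_{\sigma,\thetavec}$. Expectations are over $\pi\sim P$. Let
$T_r=1+s_r(\pi|\id)$, so that $\pi_r$ is the $T_r$-th smallest element of
$\E_r$, and let
\[
p_r(t)\;=\;\Pr[T_r=t]\;=\;\alpha_r^{t-1}/Z_k(\alpha_r),\qquad t=1,\ldots,k.
\]
The prefix $\pi_{1:r-1}$ is a function of $T_{1:r-1}$, so it is independent
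of $T_r$. Therefore, if $X$ is a random matrix determined by $\pi_{1:r-1}$
and $L_1,\ldots,L_k$ are linear maps,
\begin{equation}\label{eq:avg}
\expe\big[L_{T_r}(X)\big]
\;=\;\sum_{t=1}^k\expe\big[1_{[T_r=t]}\,L_t(X)\big]
\;=\;\sum_{t=1}^k p_r(t)\,L_t(\expe X).
\end{equation}
This applies in particular to any block $X=M_{\E_r,\E_r}$, since $\E_r$ is
the complement of the prefix.

\subsection{Entropy, Crossentropy and KL Divergence}

The three quantities to be computed are
\[
\xent(P\|P')=\expe[-\ln P'(\pi)],\qquad H(P)=\xent(P\|P),
\]
\[
\KL(P\|P')=\xent(P\|P')-H(P).
\]
To include zero dispersions, we set $\ln(1/0)=\infty$ and $0\cdot\infty=0$.

\section{Crossentropy in the GMM family}
\label{sec:xent}

\subsection{Crossentropy from averaged inversion matrices}

Write $Q=Q(\sigma)$. As in \cite{meila}, define
\[
\sbar_r=\expe[s_r(\pi|\sigma)],\qquad
\qbar_r=\expe\big[Q_{\E_r,\E_r}\big]
=\sum_{A\subseteq\E,\ |A|=k}\Pr[\E_r=A]\;Q_{A,A}.
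\]

\begin{prop}[Crossentropy]\label{prop:xent}
We have $\sbar_r=\sum_{t=1}^k p_r(t)\,c_t(\qbar_r)$, and
\begin{equation}\label{eq:xent}
\xent(P\|P')\;=\;\sum_{r=1}^{n-1}
\Big[\sbar_r\ln\frac1{\theta_r}+\ln Z_k(\theta_r)\Big].
\end{equation}
\end{prop}

\noindent{\bf Proof}
Column $T_r$ of $Q_{\E_r,\E_r}$ belongs to item $\pi_r$, so \eqref{eq:code}
says that $s_r(\pi|\sigma)=c_{T_r}(Q_{\E_r,\E_r})$. The first claim is now
\eqref{eq:avg} with $L_t=c_t$. For the second, take the expectation of the
negative logarithm of \eqref{eq:gmm}. \hfill$\Box$

\subsection{Entropy and KL divergence}

Let $m_r=\expe[s_r(\pi|\id)]=\sum_{t=1}^k(t-1)\,p_r(t)$.

\begin{corollary}[Entropy and KL divergence]\label{cor:kl}
\begin{align}
H(P)&=\sum_{r=1}^{n-1}\Big[m_r\ln\frac1{\alpha_r}+\ln Z_k(\alpha_r)\Big],
\label{eq:ent}\\
\KL(P\|P')&=\sum_{r=1}^{n-1}\Big[\sbar_r\ln\frac1{\theta_r}
-m_r\ln\frac1{\alpha_r}+\ln\frac{Z_k(\theta_r)}{Z_k(\alpha_r)}\Big].
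\label{eq:kl}
\end{align}
\end{corollary}

\noindent{\bf Proof}
Setting $P'=P$ in \eqref{eq:xent} gives \eqref{eq:ent}, and subtracting
gives \eqref{eq:kl}.\footnote{These formulas correct three slips in the
displays of \cite[Section 3]{meila}, none of which affects tractability. The
terms in $\ln\theta_r$ need a minus sign. The formula for $\sbar_r$ needs
both triangles of $Q$: for $\sigma=\id$ the lower triangle is zero, while
$\sbar_r=m_r$. Finally, the KL divergence displayed in Proposition 4 there
vanishes whenever the dispersions agree, even if the central permutations
differ.} \hfill$\Box$

\section{Calculation of $\qbar_r$ by deletion}
\label{sec:qbar}

The sum defining $\qbar_r$ has $\binom nk$ terms. However, each of these
averages determines the next one, and this holds whatever matrix we start
from.

\begin{prop}[Deletion recursion]\label{prop:rec}
Let $M$ be any $n\times n$ matrix and let $\mbar_r=\expe[M_{\E_r,\E_r}]$.
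Then $\mbar_1=M$ and
\begin{equation}\label{eq:rec}
\mbar_{r+1}\;=\;\sum_{t=1}^k p_r(t)\,D_t(\mbar_r),\qquad r=1,\ldots,n-1.
\end{equation}
\end{prop}

\noindent{\bf Proof}
We have $\E_1=\E$, and $\E_{r+1}$ is $\E_r$ without its $T_r$-th smallest
element. Hence $M_{\E_{r+1},\E_{r+1}}=D_{T_r}(M_{\E_r,\E_r})$. Apply
\eqref{eq:avg} with $L_t=D_t$. \hfill$\Box$

\begin{algorithm}[h]
\caption{\label{alg}Computation of $\qbar_{1:n-1}$ and $\sbar_{1:n-1}$}
\begin{algorithmic}[1]
\State $X\gets Q(\sigma)$
\For{$r=1,\ldots,n-1$}
  \State {\bf output} $\qbar_r=X$ and $\sbar_r=\sum_t p_r(t)\,c_t(X)$
  \State $X\gets\sum_t p_r(t)\,D_t(X)$
\EndFor
\end{algorithmic}
\end{algorithm}

We can now state the theorem of \cite{meila}, including its Proposition 5 and
Corollary 6. It also covers the averages $\qbar^{\rm up}_r$ of the blocks of
$Q^{\rm up}$, the matrix $Q$ with the entries on one side of the diagonal set
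to zero.

\begin{prop}[Main result]\label{prop:main}
For any two GMMs on $\Sn$, the matrices $\qbar_{1:n-1}$ and
$\qbar^{\rm up}_{1:n-1}$, the expectations $\sbar_{1:n-1}$, the entropy, the
crossentropy and the KL divergence can all be computed with polynomially many
arithmetic operations and $\bigO(n)$ logarithms.
\end{prop}

\noindent{\bf Proof}
Run \eqref{eq:rec} from $M=Q$, as in Algorithm~\ref{alg}, and from
$M=Q^{\rm up}$. Each of the $n-1$ steps averages at most $n$ matrices with at
most $n^2$ entries, for a total of $\bigO(n^4)$ operations.
Proposition~\ref{prop:xent} and Corollary~\ref{cor:kl} give the remaining
quantities with $\bigO(n^3)$ more operations and $\bigO(n)$ logarithms.
\hfill$\Box$

\medskip
This completes the proof of the theorem. The next statement only sharpens the
cost.

\begin{corollary}[Cubic time]\label{cor:cubic}
In Proposition~\ref{prop:main}, $\bigO(n^3)$ operations and working memory
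for $\bigO(n^2)$ numbers suffice. If each $\alpha_r$ is a ratio of $b$-bit
integers, then $\sbar_r$ and the entries of $\qbar_r$ and $\qbar^{\rm up}_r$
are rationals with $\bigO(n^2b)$ bits.
\end{corollary}

\noindent{\bf Proof}
Let $X=\mbar_r$ and $F_i=p_r(1)+\cdots+p_r(i)$. Entry $(i,j)$ of $D_t(X)$ is
entry $(i+1_{[t\le i]},\,j+1_{[t\le j]})$ of $X$. Collecting equal terms in
\eqref{eq:rec} gives, for $1\le i\le j\le k-1$,
\begin{equation}\label{eq:three}
(\mbar_{r+1})_{ij}\;=\;F_i\,X_{i+1,j+1}+(F_j-F_i)\,X_{i,j+1}+(1-F_j)\,X_{ij}.
\end{equation}
The same formula applied to the transpose gives the entries with $i>j$. A
step therefore costs $\bigO(k^2)$ operations and needs only the previous
matrix.

If $\alpha_r=u/v$, then $p_r(t)=u^{t-1}v^{k-t}/d_r$, where the integer
$d_r=\sum_t u^{t-1}v^{k-t}$ has $\bigO(nb)$ bits. By \eqref{eq:rec} and
Proposition~\ref{prop:xent}, the numbers in question have the common
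denominator $d_1\cdots d_r$, and they lie in $[0,n]$. \hfill$\Box$

\section{Examples}
\label{sec:ex}

\begin{example}[Three items]
Let $\sigma=[2,3,1]$ and $\alphavec=(\frac12,\frac13)$, so that
$p_1=(\frac47,\frac27,\frac17)$ and $p_2=(\frac34,\frac14)$. Then
\[
\qbar_1=\begin{bmatrix}0&0&0\\1&0&1\\1&0&0\end{bmatrix},\qquad
\qbar_2=\tfrac47\begin{bmatrix}0&1\\0&0\end{bmatrix}
+\tfrac27\begin{bmatrix}0&0\\1&0\end{bmatrix}
+\tfrac17\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
The column sums are $(2,0,1)$ and $(\frac37,\frac47)$, giving
$\sbar_1=\frac97$ and $\sbar_2=\frac{13}{28}$. As a check,
$s_2(\pi|\sigma)=1$ exactly for $\pi=[1,3,2]$, $[2,1,3]$ and $[3,1,2]$, whose
probabilities are $\frac4{28}$, $\frac6{28}$ and $\frac3{28}$.
\end{example}

The second example is not needed for the theorem. It shows that the same
argument handles the variant $GMM^v$, whose tractability is left open in
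\cite{meila}.

\begin{example}[Dispersions attached to items]
The model $GMM^v$ \cite{fv86,mppb} is defined by \eqref{eq:gmm} with $s_r$
replaced by $v_r(\pi|\sigma)=\sum_{l>r}Q(\pi)_{\sigma_l\sigma_r}$. Hence
\eqref{eq:xent} holds with $\expe[v_r(\pi|\sigma)]$ in place of $\sbar_r$,
and it is enough to compute $\expe[Q(\pi)]$ when $\pi$ follows the $GMM^v$
with parameters $\id,\alphavec$.

Let $\rho=\pi^{-1}$, so that $\rho_a$ is the rank of item $a$. Then
$v_r(\pi|\id)=\#\{l>r:\rho_l<\rho_r\}=s_r(\rho|\id)$. Thus
$\rho\sim P_{\id,\alphavec}$, and the entropy is again \eqref{eq:ent}. Put
$T_r=1+s_r(\rho|\id)$. Let $X_r$ be $Q(\id)$ with its rows and columns
listed in the order $\rho_1,\ldots,\rho_{r-1}$, followed by the other indices
in increasing order. Then $X_1=Q(\id)$, and $X_n=Q(\pi)$ because
$(X_n)_{ab}=1_{[\rho_a<\rho_b]}$. Moreover $X_{r+1}=C_{r,T_r}(X_r)$, where
the linear map $C_{r,t}$ moves row and column $r-1+t$ to place $r$ and keeps
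the others in order. By \eqref{eq:avg}, applied to $\rho$,
\[
\expe X_{r+1}=\sum_{t=1}^k p_r(t)\,C_{r,t}(\expe X_r).
\]
This gives $\expe[Q(\pi)]$, and with it the crossentropy and KL divergence,
in $\bigO(n^4)$ operations. The entries of $\expe[Q(\pi)]$ are pairwise
marginals of a repeated insertion model, so they can also be obtained from
the algorithm of \cite{kenig}.
\end{example}

\section{Discussion}
\label{sec:disc}

The tractability of the GMM family comes down to using \eqref{eq:avg} twice,
once to sum a column and once to delete it together with its row. The
geometric form of $p_r$ plays no part in Propositions~\ref{prop:xent}
and~\ref{prop:rec}. They hold for every sampling distribution with independent
$T_r$, that is, for the general multistage model of \cite{fv88}.

The recursion also explains the algorithm of \cite{meila}. If $M$ has a
single nonzero entry, a $1$ at $(a,b)$, then $(\mbar_r)_{ij}$ is the
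probability that $a,b$ have positions $i,j$ in $\E_r$. These are the
probabilities tabulated there, and the three terms of \eqref{eq:three}
correspond to the three transitions analyzed there. That algorithm thus
amounts to running the recursion once for every inverted pair and adding the
results, which takes up to order $n^5$ table entries. By linearity one may
add first and run it once. The proof of Proposition~\ref{prop:main} then
needs no table, no lists of reachable positions, no case analysis, and no
separate algorithm for the full matrix.

\end{document}
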